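# Optimal Expansion Times for a Quantum Piston Driven by Potentials of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stefanatos showed that the fastest scale-invariant shortcut to adiabaticity expands a quantum piston by a factor $\gamma$ in a time of order $\ln\gamma$, when the auxiliary harmonic potential has bounded stiffness. We determine how much is gained when the potential may have any shape and is chosen independently of the wall. The wall may only recede, and the $N$ lowest levels must be transferred with a fixed fidelity $F<1$. Under the force bound implied by the stiffness constraint, the gain is at most an additive constant. Under a bound on the $\alpha$-Hölder seminorm of the potential, $0\le\alpha\le1$, the minimum time has order $\gamma^{\alpha/(1+\alpha)}$, against $\gamma^{1-\alpha/2}$ for scale-invariant driving. In particular, a potential of bounded depth achieves every expansion in bounded time, and as $\gamma\to\infty$ this time has order $\sqrt N$. For potentials bounded independently of $\gamma$ we obtain the sharp asymptotic speed limit $T\ge\hbar\sqrt{2N}\arcsin\sqrt F/V_{\rm rms}$.

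## 1. Introduction

A slow change of a trap preserves the populations of its energy levels. Shortcuts to adiabaticity aim at the same result in a short time [1]. Their duration is limited by the available control fields, so it is natural to ask for the shortest one under a given constraint.

For a particle in a box with a moving wall, the quantum piston, del Campo and Boshier [2] found a shortcut in which a harmonic potential keeps the evolution self-similar. This is an instance of scale-invariant driving [3]. Stefanatos [4] found the fastest such shortcut with bounded stiffness. Its duration grows like the logarithm of the expansion factor $\gamma$, but the depth of its potential grows like $\gamma^2$.

Potentials of other shapes have been designed by fast-forward methods [5,6], and unbounded potentials control some Schrödinger equations approximately in arbitrarily short time [7]. A suitably receding wall can also remove energy without any potential [8]. On the side of lower bounds, there are relations between speed and cost for harmonic and counterdiabatic protocols [9,10]. For transport, the minimum time is known to depend on the distance in a way that the Mandelstam–Tamm bound misses [11,12]. To our knowledge, matching bounds for the piston over all shapes of the potential have not been given.

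In this paper we obtain such bounds, for a receding wall and for finitely many levels transferred with a fixed fidelity. Section 2 formulates the problem, and Section 3 solves it for large $\gamma$. The scale-invariant shortcut has the optimal order under bounds on the force. It is slower than the optimum by a power of $\gamma$ under a bound on the depth, or on a Hölder seminorm of exponent below one. For bounded depth the time depends on the number of levels through its square root, and we find the sharp constant in terms of the mean square of the potential. Section 4 discusses the results and Section 5 concludes.

Several ingredients are borrowed. Our pulses use resonant averaging, as in [13], together with the resonance identity behind Zygmund's $L^4$ inequality [14] and the Rudin–Shapiro polynomials [15]. One lower bound uses the equidistribution of fast waves in one dimension, which is familiar for fixed domains [16] and is proved here for a moving wall.

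## 2. Shortcuts with a General Auxiliary Potential

### 2.1 The Expanding Piston

We use units in which $\hbar=2m=1$ and the initial width is $1$. The wavefunction satisfies
$$i\psi_t=-\psi_{xx}+V(x,t)\psi,\qquad \psi(0,t)=\psi(a(t),t)=0. \tag{1}$$
A *protocol* of duration $T$ consists of a bounded measurable real potential $V$ and a **nondecreasing** wall trajectory $a$. The latter is $C^1$ and piecewise $C^2$, with
$$a(0)=1,\qquad a(T)=\gamma,\qquad \dot a(0)=\dot a(T)=0 .$$

Let $H_b=-d^2/dx^2$ on $(0,b)$ with Dirichlet conditions. Its eigenfunctions are $e_n^b=\sqrt{2/b}\,\sin(n\pi x/b)$, and we write $H=H_1$, $e_n=e_n^1$. Functions are extended by zero to the half-line. The norm $\|\cdot\|$ is that of $L^2(dx)$, and inner products are antilinear in the first argument.

The standard substitution [17,2]
$$\psi(x,t)=a^{-1/2}e^{i\dot ax^2/4a}\,\varphi(y,s),\qquad y=x/a,\qquad ds=dt/a^2, \tag{2}$$
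turns (1) into an equation on the unit interval,
$$i\varphi_s=H\varphi+W\varphi,\qquad W=\tfrac14a^3\ddot a\,y^2+a^2V(ay,t). \tag{3}$$
Solutions are defined by Duhamel's formula for (3), and the evolution is unitary.

If $V$ is smooth and the initial state is in $H^2\cap H_0^1$, the solution stays in this space and is piecewise $C^1$ in time with values in $L^2(0,\infty)$. We call this the smooth case. A general $V$ is a bounded almost everywhere limit of smooth potentials, along which solutions converge in $L^2$, uniformly in time. Integrated identities and inequalities involving only bounded operators therefore need to be checked only in the smooth case.

### 2.2 Scale-Invariant Approach

The choice
$$V=-\frac{\ddot a}{4a}\,x^2 \tag{4}$$
gives $W=0$, so every level is transferred exactly [2]. We call such protocols *scale-invariant*. If the stiffness $V_{xx}$ is bounded in modulus by $v$, their minimum duration is [4]
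$$\frac1{\sqrt{2v}}\left[\sinh^{-1}\sqrt{\frac{\gamma^2-1}2}+\sin^{-1}\sqrt{\frac{\gamma^2-1}{2\gamma^2}}\,\right]=\frac{\ln\gamma}{\sqrt{2v}}+O(1), \tag{5}$$
and the optimal wall is nondecreasing.

### 2.3 Optimal Control Approach

We now drop (4). Fix $N\ge1$ and $0<F<1$, and let $\psi_n$ be the solution starting from $e_n$. A protocol is an *$(N,F)$-shortcut* if
$$|\langle e_n^\gamma,\psi_n(T)\rangle|^2\ge F,\qquad n=1,\dots,N .$$
For $v>0$ consider the following constraints, imposed inside the box at all times:
$$(C_\alpha)\qquad\begin{cases}|V(x,t)-V(x',t)|\le v\,|x-x'|^\alpha,&0\le\alpha\le1,\\[2pt] |V_x(x,t)|\le v\,x^{\alpha-1},&1\le\alpha\le2.\end{cases}$$
Thus $(C_0)$ bounds the depth and $(C_1)$ bounds the force. The class $(C_2)$ contains every potential with $V_x(0,t)=0$ and $|V_{xx}|\le v$, including those of [4].

**Problem 1.** Find the infimum $T_\alpha(\gamma)$ of the durations of $(N,F)$-shortcuts satisfying $(C_\alpha)$.

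**Problem 2.** Find the infimum $T_{\rm rms}(\gamma,\Lambda)$ of the durations of $(N,F)$-shortcuts with $|V|\le\Lambda$ and
$$V_{\rm rms}^2:=\frac1T\int_0^T\frac1{a(t)}\int_0^{a(t)}V^2\,dx\,dt\le v^2 .$$

Positive constants $c,C$ may depend on the fixed parameters, but never on $\gamma$. We write $\asymp$ for equality up to such constants when $\gamma$ is large.

For $\alpha<2$, the fastest scale-invariant protocol satisfying $(C_\alpha)$ has duration
$$T_\alpha^{\rm si}(\gamma)\asymp\gamma^{1-\alpha/2}. \tag{6}$$
Indeed, (4) satisfies $(C_\alpha)$ whenever $|\ddot a|\le2va^{\alpha-1}$. A motion from rest at width $b$ to rest at a width at most $2b$ then takes time $O(b^{1-\alpha/2})$, and these times sum geometrically. Conversely, $(C_\alpha)$ and (4) force $|\ddot a|\le4va^{\alpha-1}$. The motion from $\gamma/2$ to rest at $\gamma$ therefore takes time at least $c\gamma^{1-\alpha/2}$.

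## 3. The Shortest Shortcuts

Put $\theta_F=\arcsin\sqrt F$.

**Theorem 1 (Dependence on the expansion factor).** *For fixed $N,F,v,\alpha$, as $\gamma\to\infty$,*
$$T_\alpha(\gamma)\asymp\begin{cases}\gamma^{\alpha/(1+\alpha)},&0\le\alpha\le1,\\ \gamma^{1-\alpha/2},&1\le\alpha<2,\end{cases}\qquad\qquad T_2(\gamma)=\frac{\ln\gamma}{\sqrt{2v}}+O(1).$$
*For $\alpha\le1$ the order is unchanged if $(C_0)$ is imposed in addition to $(C_\alpha)$.*

**Theorem 2 (Bounded depth).** *For all $N,F,v$,*
$$\frac{2\sqrt2\,\theta_F\sqrt N}{v}\le\liminf_{\gamma\to\infty}T_0(\gamma)\le\sup_{\gamma>1}T_0(\gamma)\le\frac{16\pi\sqrt N}{v}.$$

**Theorem 3 (Sharp speed limit).** *For all $N,F,v$ and every finite $\Lambda$,*
$$\liminf_{\gamma\to\infty}T_{\rm rms}(\gamma,\Lambda)\ge\frac{\sqrt{2N}\,\theta_F}{v}.$$
*The constant is optimal:*
$$\lim_{\Lambda\to\infty}\ \limsup_{\gamma\to\infty}T_{\rm rms}(\gamma,\Lambda)=\frac{\sqrt{2N}\,\theta_F}{v}.$$

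We prove the lower bounds in Sections 3.1 and 3.2, and the upper bounds in Sections 3.3–3.5.

### 3.1 Lower Bounds in the Expansion Factor

For $K,\ell>0$ and $1\le b\le\infty$ define
$$A_b=(1+K^{-2}H_b+x/\ell)^{-1}$$
on $L^2(0,b)$, and extend it by zero to $L^2(0,\infty)$. This observable measures the part of a state with momentum below $K$ and position below $\ell$. It has four properties that we shall use.

(a) The ordering of quadratic forms gives $0\le A_b\le A_{b'}\le(1+x/\ell)^{-1}$ for $b\le b'$. Also $A_bu\in H_0^1(0,b)$ and $\|(A_bu)'\|\le K\|u\|$.

(b) The operator $A_\infty$ is compact, since $x/\ell$ is confining. Monotone convergence of forms shows that $A_b$ is strongly continuous in $b\in[1,\infty]$. Being dominated by $A_\infty$, it is compact and norm continuous.

(c) By the maximum principle, the kernel of $A_b$ lies between $0$ and $\frac K2e^{-K|x-x'|}$. Suppose that $h$ is real and $|h(x)-h(x')|\le v|x-x'|^\alpha$ on $(0,b)$, with $0\le\alpha\le1$. Schur's test applied to $[h,A_b]$ gives
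$$2|\operatorname{Im}\langle A_bu,hu\rangle|\le vK^{-\alpha}\|u\|^2 .$$

(d) For a unit vector $u$ in the form domain, Jensen's inequality gives
$$\langle u,A_bu\rangle\ge\big(1+K^{-2}\|u'\|^2+\langle u,xu\rangle/\ell\big)^{-1}.$$
Hence $A_b\to1$ strongly on $L^2(0,b)$ as $K,\ell\to\infty$.

**Lemma 1.** *For a nondecreasing wall, every normalized solution satisfies*
$$\langle\psi,A_a\psi\rangle\Big|_{t_0}^{t_1}\ge-\frac K\ell(t_1-t_0)+2\int_{t_0}^{t_1}\operatorname{Im}\langle A_a\psi,V\psi\rangle\,dt. \tag{7}$$

*Proof.* Consider the smooth case. The function $\langle\psi,A_a\psi\rangle$ is continuous by (b). Since $A_{a(t')}\ge A_{a(t)}$ for $t'>t$, its lower right derivative is at least
$$2\operatorname{Re}\langle A_a\psi,\psi_t\rangle=2\operatorname{Im}\langle A_a\psi,(H_a+V)\psi\rangle.$$
The identity $H_aA_a=K^2(1-A_a-\ell^{-1}xA_a)$ gives
$$2\operatorname{Im}\langle A_a\psi,H_a\psi\rangle=-2K^2\ell^{-1}\operatorname{Im}\langle A_a\psi,x\psi\rangle\ge-K/\ell,$$
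by (c) with $h=x$. Integration proves (7). ∎

*Proof of the lower bounds in Theorem 1.* We use only $\psi=\psi_1$.

Suppose first that $\alpha\le1$, and take $\ell=\varepsilon\gamma$. By (a),
$$\langle e_1^\gamma,A_\gamma e_1^\gamma\rangle\le2\varepsilon\ln(1+1/\varepsilon).$$
Also $\|A_\gamma^{1/2}\psi(T)\|\le\|A_\gamma^{1/2}e_1^\gamma\|+\sqrt{1-F}$. We can therefore fix $\varepsilon=\varepsilon(F)$ so that the final expectation of $A_a$ is at most $1-F/2$. By (d), the initial expectation is at least $1-F/4$ once $K$ and $\gamma$ exceed a constant depending on $F$. Then (7) and (c) give
$$\frac F4\le T\left(\frac K{\varepsilon\gamma}+vK^{-\alpha}\right). \tag{8}$$
The choice $K=\gamma^{1/(1+\alpha)}$ yields $T\ge c\gamma^{\alpha/(1+\alpha)}$.

Now let $1\le\alpha\le2$, and put $P=\|\psi_x\|$ and $X=\|x\psi\|$. To bound $X(T)$ we may assume that $V$ is smooth. Indeed, continuing $V$ by its boundary values outside the box and mollifying it from the left in $x$, and in time, preserves $(C_\alpha)$. Integration by parts gives
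$$\frac{d}{dt}P^2=-\dot a\,|\psi_x(a,t)|^2+2\operatorname{Im}\langle\psi_x,V_x\psi\rangle,\qquad \frac d{dt}X^2=4\operatorname{Im}\langle x\psi,\psi_x\rangle .$$
Using $\dot a\ge0$ and Jensen's inequality, we obtain
$$\dot P\le\|V_x\psi\|\le vX^{\alpha-1},\qquad \dot X\le2P. \tag{9}$$
By comparison, $X\le\xi$, where $\dot\xi=2p$, $\dot p=v\xi^{\alpha-1}$, $\xi(0)=1$ and $p(0)=\pi$. This system conserves $p^2-v\xi^\alpha/\alpha$.

Hardy's inequality gives $\|e_n^\gamma/x\|\le2\pi n/\gamma$, so that
$$|\langle e_n^\gamma,u\rangle|\le\frac{2\pi n}\gamma\|xu\|. \tag{10}$$
Thus $X(T)\ge\sqrt F\gamma/2\pi$, and
$$T\ge\int_1^{\sqrt F\gamma/2\pi}\frac{d\xi}{2\sqrt{\pi^2+v\xi^\alpha/\alpha}}.$$
This is at least $c\gamma^{1-\alpha/2}$ for $\alpha<2$, and equals $(2v)^{-1/2}\ln\gamma+O(1)$ for $\alpha=2$. ∎

Together with (5) and (6), this proves Theorem 1 for the classes $(C_\alpha)$ with $\alpha\ge1$.

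### 3.2 Lower Bound in the Number of Levels

If $\gamma\to\infty$ while $T$ stays bounded, probability must be transferred to arbitrarily high momenta. The next lemma limits the overlap of such fast waves with any fixed family of functions.

**Lemma 2.** *Let nondecreasing walls $a_j$ converge pointwise to $b:[0,T]\to[1,\infty]$, and let the potentials $V_j$ be uniformly bounded. Let $\psi_1^j,\dots,\psi_N^j$ be orthonormal solutions with $\psi_n^j(t)\rightharpoonup\phi_n(t)$ for every $t$. Put $\chi_n^j=\psi_n^j-\phi_n$ and $G_{nm}=\langle\phi_n,\phi_m\rangle$.*

*On $I=[t_0,t_1]$, let $f_n\in L^2(I;H^1(0,\infty))$ satisfy $f_n(t)\in H_0^1(0,b(t))$. Put $\Gamma_{nm}=\langle f_n,f_m\rangle$ and $g_j=\sum_n\bar f_n\chi_n^j$. Then, with $1/\infty=0$,*
$$\limsup_{j\to\infty}\int_I\|\operatorname{Im}g_j\|^2dt\le\frac1{2b(t_0)}\int_I\operatorname{tr}[\Gamma(1-G)]\,dt. \tag{11}$$
*The same bound holds for $\operatorname{Re}g_j$.*

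*Proof.* We first show that, for any interval $I'=[t',t'']$ and $\sigma\in C_c^\infty(0,b(t'))$,
$$\int_{I'}\!\int\sigma'\,\overline{\chi_m^j}\chi_n^j\,dx\,dt\to0,\qquad\int_{I'}\!\int\sigma\,\chi_m^j\chi_n^j\,dx\,dt\to0. \tag{12}$$
By polarization it suffices to treat one fixed linear combination $\psi^j=\phi+\chi^j$ of the solutions.

Let $S$ be convolution with $(1-x/\varepsilon)1_{(0,\varepsilon)}$, and let $M$ be convolution with $\varepsilon^{-1}1_{(0,\varepsilon)}$. Then $\partial_xS=1-M$ and $\|S\|\le\varepsilon$. For small $\varepsilon$ and large $j$, the kernels of $\sigma S$ and $\sigma S^2$ are supported inside the box throughout $I'$. In operator norm,
$$[-\partial_x^2,\sigma S]=-2\sigma'(1-M)+O(\varepsilon),$$
$$\partial_x^2\,\sigma S^2+\sigma S^2\,\partial_x^2=2\sigma(1-M)^2+O(\varepsilon).$$
Differentiate $\langle\psi^j,\sigma S\psi^j\rangle$ and $\int\psi^j\sigma S^2\psi^j\,dx$ in time and integrate over $I'$. The endpoint terms and the terms containing $V_j$ are $O(\varepsilon)$. Hence, uniformly in large $j$,
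$$\int_{I'}\langle\psi^j,\sigma'(1-M)\psi^j\rangle\,dt=O(\varepsilon),\qquad\int_{I'}\!\int\sigma\psi^j(1-M)^2\psi^j\,dx\,dt=O(\varepsilon).$$
The operators $\sigma'M$ and $\sigma M$ are compact, so the terms containing $M$ converge as $j\to\infty$ to the same terms with $\phi$. Letting $\varepsilon\to0$ afterwards, we find that $\iint\sigma'(|\psi^j|^2-|\phi|^2)$ and $\iint\sigma((\psi^j)^2-\phi^2)$ tend to zero. This proves (12).

Next we reduce to step functions in time. Divide $I$ into short equal intervals. On each of them replace $f_n$ by its mean over the preceding one, and by zero on the first. Since $b$ is nondecreasing, the value on $[t',t'']$ belongs to $H_0^1(0,b(t'))$, and we approximate it by an element of $C_c^\infty(0,b(t'))$. These functions approximate $f_n$ in $L^2(I;H^1)$. Both sides of (11) are continuous in that norm, uniformly in $j$, because $H^1\subset L^\infty$ and $\|\chi^j_n\|\le2$.

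Choose $\omega\in C_c^\infty(0,b(t_0))$ with $\omega\ge0$ and $\int\omega=1$. On each step $I'$, the function $\bar f_nf_m-\Gamma_{nm}\omega$ has integral zero, so it is of the form $\sigma'$. By (12),
$$\int_{I'}\|g_j\|^2dt=\int_{I'}\!\int\omega\sum_{n,m}\Gamma_{nm}\overline{\chi_m^j}\chi_n^j\,dx\,dt+o(1)\le\sup\omega\int_{I'}\operatorname{tr}[\Gamma(1-G)]\,dt+o(1).$$
Here we used that the sum is pointwise nonnegative and that $\langle\chi_m^j,\chi_n^j\rangle\to(1-G)_{mn}$. Also $\iint g_j^2\to0$ by (12), so the real and imaginary parts of $g_j$ each carry half of this integral in the limit. Finally, $\sup\omega$ can be taken arbitrarily close to $1/b(t_0)$. ∎

*Proof of the lower bounds in Theorems 2 and 3.* Consider $(N,F)$-shortcuts with $\gamma_j\to\infty$, durations at most $T$, $|V_j|\le\Lambda$ and $V_{\rm rms}\le v$. We show that
$$vT\ge\sqrt{2N}\,\theta_F. \tag{13}$$
This is the lower bound of Theorem 3. Under $(C_0)$ we can subtract a function of time so that $|V|\le v/2$, and (13) then gives the lower bound of Theorem 2.

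*Step 1: passage to a limit.* Extend each protocol to $[0,T]$ with the wall at rest and $V_j=0$. Along a subsequence, $a_j$ converges pointwise to a nondecreasing $b$ by Helly's theorem. We may also assume that $\rho_j=\|V_j\|^2/a_j$ converges weak-$*$ in $L^\infty(0,T)$ to some $\rho$, with $\int\rho\le v^2T$.

We further arrange that $\psi_n^j(t)$ converges weakly on a countable dense set of times containing $0$, $T$ and the discontinuities of $b$. While a test function $\zeta$ is supported inside the box,
$$\Big|\frac d{dt}\langle\zeta,\psi_n^j\rangle\Big|\le\|\zeta''\|+\Lambda\|\zeta\|.$$
Weak convergence therefore holds at all the remaining times as well. The limits $\phi_n(t)$ are supported in $[0,b(t)]$.

With the notation of Lemma 2, put $\mu(t)=\operatorname{tr}G(t)\in[0,N]$. Since $e_n^{\gamma_j}\rightharpoonup0$,
$$\mu(0)=N,\qquad\mu(T)\le N(1-F). \tag{14}$$

*Step 2: the rate of decrease of $\mu$.* Take $\ell=K^2$ and $f_n(t)=A_{b(t)}\phi_n(t)$. By (b), $A_{a_j(t)}\psi_n^j(t)\to f_n(t)$ in norm for every $t$. By (d), $f_n(t)\to\phi_n(t)$ as $K\to\infty$.

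Sum (7) over $n$, and let $j\to\infty$ and then $K\to\infty$. The trivial bound on the last term shows that $\mu(t)+2N\Lambda t$ is nondecreasing. For a better bound write
$$\sum_n\operatorname{Im}\langle f_n,V_j\psi_n^j\rangle=\sum_n\operatorname{Im}\langle f_n-\phi_n,V_j\phi_n\rangle+\int V_j\operatorname{Im}g_j\,dx .$$
The time integral of the first term on the right tends to zero as $K\to\infty$, uniformly in $j$.

If $b(t_1)<\infty$, apply the Cauchy–Schwarz inequality to the second term. Using $\|V_j\|^2\le a_j(t_1)\rho_j$ on $I$, and (11), we obtain
$$\mu(t_0)-\mu(t_1)\le\left(\frac{2b(t_1)}{b(t_0)}\int_I\rho\,dt\int_I\operatorname{tr}[G(1-G)]\,dt\right)^{1/2}.$$
If $b(t_0)=\infty$, then $\operatorname{Im}g_j\to0$ in $L^2(dx\,dt)$ by (11). Moreover $\int_{x>R}|g_j|\,dx\le2\sum_n\|f_n1_{x>R}\|$ for every $R$. The time integral of the second term then tends to zero, so $\mu(t_0)\le\mu(t_1)$.

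Since $\operatorname{tr}G^2\ge\mu^2/N$, in both cases
$$\dot\mu\ge-\sqrt{2\rho\,\mu(N-\mu)/N}\quad\text{almost everywhere}. \tag{15}$$

*Step 3: integration.* Let $\Theta(\mu)=\arccos\sqrt{\mu/N}$ on $[\varepsilon,N-\varepsilon]$, continued by constants outside this interval. It is Lipschitz and nonincreasing, so $\Theta(\mu(t))-Ct$ is nonincreasing for some $C$. The increment of $\Theta(\mu(t))$ is therefore at most the integral of its derivative. By (15), this derivative is at most $\sqrt{\rho/2N}$. Letting $\varepsilon\to0$ and using (14), we get
$$\theta_F\le\int_0^T\sqrt{\rho/2N}\,dt\le\frac{vT}{\sqrt{2N}} .$$
This is (13). ∎

### 3.3 Resonant Transfer

We now work with (3) on an interval $[0,s_1]$. For bounded $W$ put
$$Z=\sup\int_0^{s_1}\|W\varphi\|\,ds\le s_1\sup|W|,$$
where the first supremum is over normalized solutions.

Suppose that an approximate solution satisfies $(i\partial_s-H)\tilde\varphi=W\tilde\varphi-r$, and let
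$$\eta(s)=-i\int_0^se^{-i(s-s')H}r(s')\,ds'.$$
Then $(i\partial_s-H-W)(\tilde\varphi+\eta)=-W\eta$. Pairing with normalized solutions shows that the exact solution with initial value $\tilde\varphi(0)$ satisfies
$$\|\varphi(s_1)-\tilde\varphi(s_1)\|\le(1+Z)\sup_s\|\eta(s)\|. \tag{16}$$
A *free solution* is a solution of (3) with $W=0$.

**Lemma 3.** *Let $f_n,\chi_n$, $1\le n\le N$, be free solutions. Suppose that the $f_n(0)$ are distinct eigenfunctions $e_k$ up to phases, and that the $\chi_n(0)$ are orthonormal finite combinations of eigenfunctions. Suppose that every index occurring in the $\chi_n$ differs by at least $L\ge1$ from every index occurring in the $f_n$. Let*
$$W=2\lambda\operatorname{Re}\sum_m\bar f_m\chi_m,\qquad0<\lambda s_1\le\pi/2. \tag{17}$$
*Then the solution starting from $f_n(0)$ is, at time $s_1$, within $C_N(1+Z)\lambda/L$ of*
$$\cos(\lambda s_1)f_n(s_1)-i\sin(\lambda s_1)\chi_n(s_1).$$
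*The constant depends only on $N$. The same holds with $f_n$ and $\chi_n$ exchanged.*

*Proof.* Extend free solutions to odd $2$-periodic functions,
$$u=\sum_{k\in\mathbb Z}\hat u(k)e^{i\pi ky-i\pi^2k^2s}.$$
For a normalized free solution $u_3$, the product $Wu_3$ is $\lambda$ times a sum of $2N$ products $u_1\bar u_2u_3$, with $\{u_1,u_2\}=\{f_m,\chi_m\}$. The term with indices $k_1,k_2,k_3$ is a free wave of index $k=k_1-k_2+k_3$, multiplied by $e^{i\pi^2\Omega s}$, where
$$\Omega=k^2-k_1^2+k_2^2-k_3^2=2(k_1-k_2)(k_3-k_2).$$
Since $|k_1-k_2|\ge L$, we have $\Omega=0$ exactly when $k_3=k_2$. These terms add up to $\langle u_2,u_3\rangle u_1$. Hence the resonant part of $Wf_n$ is $\lambda\chi_n$, and that of $W\chi_n$ is $\lambda f_n$.

Take $\tilde\varphi=\cos(\lambda s)f_n-i\sin(\lambda s)\chi_n$. Its remainder $r$ consists of the terms with $\Omega\ne0$, multiplied by $\cos\lambda s$ or $\sin\lambda s$. These factors are monotone on $[0,s_1]$, so integration in time gains $C/|\Omega|$. Each product thus contributes to the $k$th Fourier coefficient of $\eta$ at most
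$$\frac{C\lambda}L\sum_{\substack{k_1-k_2+k_3=k\\k_3\ne k_2}}\frac{|\hat u_1(k_1)\hat u_2(k_2)\hat u_3(k_3)|}{|k_3-k_2|}.$$

We claim that the sum has bounded $\ell^2$ norm in $k$. If $u_1=f_m$, then $k_1$ takes two values. For each of them the Cauchy–Schwarz inequality bounds the sum by $1/|k-k_1|$, with $k\ne k_1$. If $u_2=f_m$, then $k_2$ takes two values. For each of them the sum is a translate of the convolution of $|\hat u_1|\in\ell^2$ with $|\hat u_3(k_3)|/|k_3-k_2|$, which has bounded $\ell^1$ norm.

Therefore $\|\eta\|\le CN\lambda/L$, and (16) applies. The exchanged case is identical. ∎

### 3.4 Expansion in Bounded Time

*Proof of the upper bound in Theorem 2.* We raise all the levels by a large integer $q$, move the wall, and lower them again. Fix $\gamma$.

Let $N'$ be the power of two with $N\le N'<2N$. The Rudin–Shapiro signs $\epsilon_n=\pm1$ satisfy [15]
$$\Big|\sum_{n=1}^{N'}\epsilon_nz^n\Big|\le\sqrt{2N'}\le2\sqrt N\qquad(|z|=1).$$
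Apply Lemma 3 to $N'$ levels, with $f_n(0)=e_n$ and $\chi_n(0)=\epsilon_ne_{q+n}$. Then
$$\bar f_n\chi_n=\epsilon_ne^{-i\pi^2(q^2+2qn)s}\big[\cos q\pi y-\cos(q+2n)\pi y\big].$$
The exponents are linear in $n$, so $|W|\le8\lambda\sqrt N$.

In a box at rest with width $b$, choose $\lambda=vb^2/(16\sqrt N)$ and $s_1=\pi/2\lambda$. The physical potential $V=W/b^2$ satisfies $|V|\le v/2$, and the pulse lasts $8\pi\sqrt N/v$. It exchanges the levels $n$ and $q+n$, up to phases and an error that vanishes as $q\to\infty$.

Between such a pulse at $b=1$ and another at $b=\gamma$, move the wall along a fixed smooth trajectory of duration $\tau$, with $V=0$. During this stage $W=p(s)y^2$ with $p$ smooth. Put $Y_k=\langle e_k,y^2e_k\rangle$, and apply (16) to
$$\tilde\varphi=\exp\Big(-i\pi^2k^2s-iY_k\int_0^sp\Big)e_k .$$
The remainder $p(s)(y^2-Y_k)\tilde\varphi$ is orthogonal to $e_k$, and all other eigenvalues are at distance at least $\pi^2k$ from $\pi^2k^2$. One integration by parts gives $\|\eta\|=O(1/k)$ for the fixed trajectory. The levels $q+n$ therefore follow the wall with vanishing error as $q\to\infty$.

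For large $q$ we obtain an $(N,F)$-shortcut of duration $16\pi\sqrt N/v+\tau$, and $\tau>0$ is arbitrary. ∎

*Proof of the upper bound in Theorem 3.* Here a single pulse prepares the states that the wall alone carries to the targets. Fix
$$\theta_F<\theta<\pi/2,\qquad0<\lambda<v/\sqrt{2N},\qquad s_1=\theta/\lambda,\qquad\tau>0.$$
For each $\gamma$ let $U$ be the propagator of any protocol of duration $\tau$ with $V=0$, and put $h_n=U^{-1}e_n^\gamma$. By (9), $\|xUe_k\|\le1+2\pi k\tau$. Then (10) gives $|\langle e_k,h_n\rangle|\le Ck/\gamma$.

The weight of $h_n$ on the indices $k<\sqrt\gamma$ thus tends to zero. By truncation and orthonormalization we find orthonormal $\tilde h_n=h_n+o(1)$ that involve finitely many indices, all at least $\sqrt\gamma$.

Before the wall moves, apply the pulse (17) with $f_n(0)=e_n$ and $\chi_n(s)=e^{-i(s-s_1)H}\tilde h_n$. Lemma 2, with $b=1$, $G=0$ and $\Gamma=1$, gives
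$$\limsup_{\gamma\to\infty}\iint W^2\,dy\,ds\le2N\lambda^2s_1<v^2s_1. \tag{18}$$

It remains to bound $Z$ and to make the potential uniformly bounded. Write $\|\cdot\|_p$ for norms on $(0,1)\times(0,s_1)$. Zygmund's inequality [14] states that $\|e^{-isH}u\|_4\le C\|u\|$. It implies $\|W\|_4\le C$.

Let $W^\Lambda$ be $W$ clipped to $[-\Lambda,\Lambda]$, so that $\|W-W^\Lambda\|_2\le C/\Lambda$. For a normalized solution with either potential, Duhamel's formula on a time interval $I$ gives
$$\|\varphi\|_{L^4(I)}\le C\big(1+|I|^{1/2}\|W\|_4\|\varphi\|_{L^4(I)}\big).$$
The left side is finite, since both potentials are bounded for each $\gamma$. Absorbing the last term on short intervals gives $\|\varphi\|_4\le C$, independently of $\gamma$ and $\Lambda$.

It follows that $Z\le C$. Moreover, the solutions $\varphi,\varphi^\Lambda$ with the same initial state satisfy
$$|\langle\varphi(s_1),\varphi^\Lambda(s_1)\rangle-1|\le\|W-W^\Lambda\|_2\|\varphi\|_4\|\varphi^\Lambda\|_4\le C/\Lambda .$$
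By Lemma 3, the pulse $W^\Lambda$ followed by $U$ gives
$$|\langle e_n^\gamma,\psi_n(T)\rangle|\ge\sin\theta-C\Lambda^{-1/2}-o(1).$$
For large $\Lambda$ and all large $\gamma$ this exceeds $\sqrt F$, while $V_{\rm rms}\le v$ by (18). The duration $\theta/\lambda+\tau$ can be chosen arbitrarily close to $\sqrt{2N}\,\theta_F/v$. ∎

### 3.5 Expansion under a Hölder Constraint

When $\alpha>0$, a potential with a short period must be shallow, so $q$ can no longer be taken arbitrarily large. Instead we let the wall move with piecewise constant velocity. A change of velocity multiplies $\varphi$ by a quadratic phase, which we cancel with the following pulse.

**Lemma 4.** *Let $w\in\mathbb R$, $\kappa\ge\max(1,|w|)$ and $0<\delta\le1$. There is a pulse $W$ of duration $1/(4\kappa)$ in the variable $s$ that takes each $e_n$, $n\le N$, to within $\delta$ of $e^{iwy^2}e_n$. It satisfies*
$$|W|\le C\kappa,\qquad|W_y|\le C\kappa^2/\delta,$$
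*with $C$ depending only on $N$.*

*Proof.* Put $h_n=e^{iwy^2}e_n$ and $s_1=1/(8\kappa)$. We first check that
$$\sup_y|e^{-isH}h_n|\le C\qquad(|s|\le s_1). \tag{19}$$
For $s\neq0$, the method of images gives $e^{-isH}h_n(y)=\sum_{l\in\mathbb Z}[E(2l+y)-E(2l-y)]$, where
$$E(y)=(4\pi is)^{-1/2}\int_0^1e^{i\Phi(z)}e_n(z)\,dz,\qquad\Phi(z)=\frac{(y-z)^2}{4s}+wz^2.$$
We have $1/(4|s|)\le|\Phi''|\le3/(4|s|)$, so van der Corput's lemma gives $|E|\le C$. For $|y|\ge3$ we also have $|\Phi'|\ge|y|/(4|s|)$. Two integrations by parts, the first without boundary terms, then give $|E(y)|\le C/y^2$. This proves (19).

Let $Q=\lceil C_1\kappa/\delta\rceil$, with $C_1\ge N$ large. Multiply the $k$th sine coefficient of $h_n$ by $(1-k/Q)_+$. This Fejér mean commutes with the free evolution and does not increase the supremum norm. It changes $h_n$ by at most $\|h_n'\|/(\pi Q)\le C\kappa/Q$. Orthonormalization gives functions $\tilde h_n$ within $C\kappa/Q$ of $h_n$, which involve only indices below $Q$ and still satisfy (19).

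Now use Lemma 3 twice, with $\lambda=\pi/2s_1$ and $L=Q$. The first pulse takes $e_n$ to $e_{2Q+n}$. The second takes $e_{2Q+n}$ to $\tilde h_n$. The phases are fixed by the choice of the $\chi_n$.

By (19), both pulses are bounded by $C\kappa$, so $Z\le C$. They are trigonometric polynomials in $\pi y$ of degree at most $4Q$, and Bernstein's inequality gives $|W_y|\le C\kappa Q$. The total error is at most $C\kappa/Q$, which is below $\delta$ for large $C_1$. ∎

*Proof of the upper bound in Theorem 1 for $0<\alpha\le1$.* At first we allow corners in the wall trajectory. By (2), a velocity jump $\Delta u$ at width $b$ multiplies $\varphi$ by $e^{-ib\Delta u\,y^2/4}$. It is compensated by a pulse from Lemma 4 with $w=b\Delta u/4$, ending at the corner. While $\ddot a=0$, the physical potential of such a pulse is $V=W/a^2$. Interpolating the two bounds of Lemma 4, we find
$$|V|\le\frac{C\kappa}{a^2},\qquad\frac{|V(x,t)-V(x',t)|}{|x-x'|^\alpha}\le\frac{C\kappa^{1+\alpha}}{\delta^\alpha a^{2+\alpha}}. \tag{20}$$

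Let $\beta=\alpha/(1+\alpha)$ and $J=\lfloor(1-\beta)\log_2\gamma\rfloor$. Fix $0<\delta_0<1-\sqrt F$ and a small $c_0>0$. Put $b_i=2^{-i}\gamma$ and, for $1\le i\le J$,
$$\delta_i=\frac{\delta_0}{(i+1)^2},\qquad u_i=c_0(b_i\delta_i^\alpha)^{1/(1+\alpha)},\qquad\kappa_i=b_{i-1}u_i .$$
Since $\gamma^\beta\le b_J<2\gamma^\beta$, all $\kappa_i$ are at least $1$ for large $\gamma$. The protocol has three parts.

1. Expand from $1$ to rest at $b_J$ by a scale-invariant protocol with $|\ddot a|\le2v/a$. This is exact, satisfies both $(C_0)$ and $(C_\alpha)$, and takes time $O(\gamma^\beta)$.

2. With the wall at rest, apply Lemma 4 with $w=b_Ju_J/4$, $\kappa=\kappa_J$ and $\delta=\delta_J$. This takes time $b_J/(8u_J)$ and compensates the start of the wall at speed $u_J$.

3. For $i=J,\dots,1$, move the wall from $b_i$ to $b_{i-1}$ at speed $u_i$. At the end of this segment apply Lemma 4 with $w=b_{i-1}(u_{i-1}-u_i)/4$, $\kappa=\kappa_i$ and $\delta=\delta_i$. Here $u_0=0$.

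In the third part, $0\le u_{i-1}\le5u_i$ gives $|w|\le\kappa_i$. The segment has length $1/\kappa_i$ in the variable $s$, so the pulse fits inside it. Between pulses $W=0$, and the $e_n$ only acquire phases. The total error is at most $\delta_J+\sum_{i\ge1}\delta_i<\delta_0$.

During a pulse with index $i$ we have $a\ge b_i$. The two bounds in (20) are therefore at most $Cc_0$ and $Cc_0^{1+\alpha}$. For small $c_0$, both $(C_0)$ and $(C_\alpha)$ hold. The duration is at most
$$C\gamma^\beta+2\sum_{i=1}^J\frac{b_i}{u_i}\le C\gamma^\beta\Big(1+\sum_{i\ge1}2^{-i\beta}(i+1)^{2\beta}\Big)\le C'\gamma^\beta .$$

Finally, replace each corner by a parabolic arc on a window of length $2\varepsilon$, and put $V=0$ in the window. The wall is then $C^1$ and nondecreasing. The integral of $a\ddot a\,dt$ over the window tends to $b\Delta u$, and that of its modulus stays bounded. In the interaction picture of the term $\frac14a^3\ddot ay^2$, the kinetic term changes a fixed vector in the domain of $H$ by $O(\varepsilon)$. The propagator of (3) across the window therefore tends strongly to $e^{-ib\Delta u\,y^2/4}$.

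For small $\varepsilon$ we obtain an $(N,F)$-shortcut of duration $O(\gamma^\beta)$. The case $\alpha=0$ is covered by Theorem 2, so the proof of Theorem 1 is complete. ∎

## 4. Results and Discussion

The table compares the scale-invariant times with the optimal times for $(N,F)$-shortcuts. Except in the first row, only the order in $\gamma$ is shown.

| Constraint | Scale-invariant | Arbitrary shape |
|---|---|---|
| Force at most $vx$ | $\ln\gamma/\sqrt{2v}+O(1)$ | $\ln\gamma/\sqrt{2v}+O(1)$ |
| Bounded force | $\gamma^{1/2}$ | $\gamma^{1/2}$ |
| Bounded force and depth | $\gamma$ | $\gamma^{1/2}$ |
| Hölder, $0<\alpha<1$ | $\gamma^{1-\alpha/2}$ | $\gamma^{\alpha/(1+\alpha)}$ |
| Bounded depth | $\gamma$ | $1$ |

The first row shows that the time found in [4], including its leading coefficient, does not depend on the self-similar ansatz when the wall only recedes. At most an additive constant is gained by changing the shape of the potential, by decoupling it from the wall, or by asking only for the ground state.

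The other rows reflect two ways of supplying momentum. A harmonic potential acts through its slope, which must be maintained across the whole box. A resonant lattice supplies momentum through its period, and its depth only sets the rate of the transition. Under $(C_\alpha)$ with $\alpha\le1$, a lattice transferring momentum $K$ acts in a time of order $K^\alpha$, and the particle crosses the box in a time of order $\gamma/K$. The optimal exponent balances these two times.

In physical units, Theorem 3 gives the asymptotic limit
$$T\,V_{\rm rms}\ge\hbar\sqrt{2N}\,\arcsin\sqrt F ,$$
for potentials bounded independently of $\gamma$. It involves neither the mass nor the initial width. The Mandelstam–Tamm bound [11], applied to each level, gives no dependence on $N$. The factor $\sqrt N$ arises because one local potential must drive $N$ transitions, whose contributions to its mean square add. It applies, for example, to $N$ noninteracting fermions filling the lowest levels.

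The faster protocols have costs that the scale-invariant one does not. They treat finitely many levels approximately, whereas (4) treats all levels exactly. Expansion in bounded time also needs fine spatial structure: (8) with $\alpha=1$ shows that the maximal force must then grow at least linearly in $\gamma$. Our errors are small in norm but may lie at high energies, so we do not claim an improvement of the cooling rate derived in [4]. The proofs of the lower bounds use the assumption that the wall never moves inward.

## 5. Conclusion

For a receding wall and a fixed fidelity on finitely many levels, we found the order of the minimum expansion time over potentials of arbitrary shape, under constraints ranging from bounded stiffness to bounded depth. The logarithmic time of [4] is optimal up to an additive constant under its own constraint. Under a depth constraint, the linear time of scale-invariant driving can be replaced by a bounded time, of order $\sqrt N$ for large expansion factors. We determined the sharp constant in terms of the mean square of the potential. The sharp constant under the depth constraint alone remains open.
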